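# A SHORT PROOF OF NAGAHISA'S NECESSARY CONDITION FOR PROBLEMS WITH SET AND CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nagahisa's necessary condition of F. John type for a programming problem in normed spaces, where one constraint cone is only required to have an interior point for a second, stronger norm. The hypotheses are his, including the non-singularity of the optimal solution. One separation in the stronger norm produces the multipliers. One inequality then shows that they are continuous for the original norm and non-trivial, and gives an explicit bound. No open mapping property is used.

## 1. Introduction and notations

Multiplier rules for cone constraints in infinite-dimensional spaces have been given by Varaiya [8], Nagahisa and Sakawa [6], Zowe and Kurcyusz [9] and many others. The usual separation argument needs a cone with an interior point. The cone of non-positive continuous functions on $[0,1]$, for instance, has one for the supremum norm but none for the $L^2$-norm. To cover such cones, Nagahisa [5] worked with two norms and studied the problem

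$$\text{minimise}\{f(x);\ x\in X,\ g(x)\in Y,\ h(x)\in Z\}. \tag{P}$$

The data are real normed spaces $\mathfrak X,\mathfrak Y,\mathfrak Z$, mappings $f:\mathfrak X\to\mathbb R$, $g:\mathfrak X\to\mathfrak Y$, $h:\mathfrak X\to\mathfrak Z$, a non-empty set $X\subset\mathfrak X$, and convex cones $Y\subset\mathfrak Y$, $Z\subset\mathfrak Z$ with $\operatorname{int}Y\ne\emptyset$. A cone means a non-empty set stable under multiplication by positive numbers. It need not be closed or contain the origin, and no space is assumed complete.

We write $\theta$ for every origin and $\|\cdot\|$ for the original norms and their dual norms. The conjugate spaces $\mathfrak X^*,\mathfrak Y^*,\mathfrak Z^*$ always refer to the original norms. We put

$$Y^*=\{y^*\in\mathfrak Y^*;\ y^*\le0\text{ on }Y\},\qquad Z^*=\{z^*\in\mathfrak Z^*;\ z^*\le0\text{ on }Z\},$$

and $[A|a]=\bigcup_{\lambda>0}\lambda(A-a)$. The following Assumption and Definition are those of [5].

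ASSUMPTION. Each of $\mathfrak X$ and $\mathfrak Z$ carries an additional norm $|\cdot|$, and

(i) $Z$ has an interior point for $|\cdot|$;

(ii) for some $\alpha>0$, the inequality $\|\cdot\|\le\alpha|\cdot|$ holds on $\mathfrak X$ and on $\mathfrak Z$.

Closure and interior for $|\cdot|$ are written $\overline A$ and $A^0$. For $\hat x\in X$, the tangent cone $T(X,\hat x)$ consists of those $x\in\mathfrak X$ for which there are $\lambda_n>0$ and $u_n\in\mathfrak X$ with

$$\lambda_n\to0,\qquad |u_n-x|\to0,\qquad \hat x+\lambda_nu_n\in X. \tag{1}$$

DEFINITION. A feasible point $\hat x$ of (P) is *non-singular* when the following three conditions hold.

(i) There are linear mappings $F:\mathfrak X\to\mathbb R$, $G:\mathfrak X\to\mathfrak Y$ and $H:\mathfrak X\to\mathfrak Z$, with $F$ and $G$ continuous for the original norms, such that for each $x\in\mathfrak X$

$$\frac{f(\hat x+\lambda u)-f(\hat x)}{\lambda}\to Fx,\quad \frac{g(\hat x+\lambda u)-g(\hat x)}{\lambda}\to Gx,\quad \frac{h(\hat x+\lambda u)-h(\hat x)}{\lambda}\to Hx$$

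as $\lambda\downarrow0$ and $|u-x|\to0$. The second limit is taken in $\|\cdot\|$ and the third in $|\cdot|$.

(ii) There is a convex set $Q$ with $\theta\in Q\subset T(X,\hat x)$. We put $C=\overline{[Q|\theta]}$.

(iii) There are $\beta>0$ and a set $K$ with $\overline K=\mathfrak Z$ such that every $z\in K$ can be written as

$$z=Hx-v,\qquad x\in C,\quad v\in\overline{[Z|h(\hat x)]},\quad \|x\|\le\beta\|z\|. \tag{2}$$

Our purpose is to prove the main theorem of [5], with the added bound (6).

**THEOREM 1.** *Let the Assumption hold, and let $\hat x$ be a non-singular optimal solution of (P). Then there are $\eta\ge0$, $y^*\in Y^*$ and $z^*\in Z^*$ such that*

$$(\eta,y^*)\ne(0,\theta), \tag{3}$$

$$y^*(g(\hat x))=0,\qquad z^*(h(\hat x))=0, \tag{4}$$

$$\eta Fx+y^*(Gx)+z^*(Hx)\ge0\quad\text{for all }x\in C, \tag{5}$$

*and so in particular for all $x\in Q$. Moreover*

$$\|z^*\|\le\beta\,\|\eta F+y^*\circ G\|. \tag{6}$$

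The difficulty lies in making $z^*$ continuous for the original norm. Nagahisa notes that [6] yields multipliers continuous for the additional norm, but sets them aside because that continuity is insufficient. He instead proves a pseudo open mapping theorem, which lets him separate in the original norm. His argument also needs two lemmas on interiors and closures, a division into two cases, and three applications of the separation theorem. We know of no other proof.

Our observation is that the multipliers he set aside already suffice. Condition (iii) of the Definition forces them to satisfy (6), and (6) gives both $z^*\in\mathfrak Z^*$ and (3).

The techniques themselves are not new. Linearising and then separating is classical; see [2, 6, 8] and [3, Section 9.4]. Our Lemma 3 plays the part of the last step of the proof in [5]. The computation behind (6) is the familiar one that bounds the set of multipliers under the regularity condition of Zowe and Kurcyusz [9], applied here to a functional not yet known to be bounded for $\|\cdot\|$. Mohammadi and Mordukhovich [4, Corollary 7.5] obtain a bound of the same form in normed spaces, with one norm and under metric subregularity. Finally, it is a known practice in optimal control with mixed constraints to find multipliers in a large dual space and improve them afterwards; see [7] and [1, Lemma 2.9].

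Section 2 contains two standard facts and the estimate. Theorem 1 is proved in Section 3, and Section 4 gives an example and some remarks.

## 2. Preliminary results and an estimate for multipliers

In this section and the next, the Assumption holds and $\hat x$ is non-singular. The only result we quote is the separation theorem [3, Section 5.12].

**LEMMA 1.** *Let $A$ and $B$ be non-empty convex sets in a real normed space, with $\operatorname{int}A\ne\emptyset$ and $B\cap\operatorname{int}A=\emptyset$. Then some non-zero continuous linear functional $\ell$ satisfies $\ell(a)\le\ell(b)$ for all $a\in A$ and $b\in B$.*

**LEMMA 2.** *The set $C$ is convex, and $\theta\in Q\subset C\subset T(X,\hat x)$.*

**PROOF.** Conical hulls and closures of convex sets are convex, and clearly $Q\subset C$. Replacing $(\lambda_n,u_n)$ by $(\lambda_n/\mu,\mu u_n)$ in (1), for $\mu>0$, shows that $T(X,\hat x)$ is a cone. It is $|\cdot|$-closed, being the intersection over $\varepsilon>0$ of the sets $\overline{\bigcup_{0<\lambda<\varepsilon}\lambda^{-1}(X-\hat x)}$. Since it contains $Q$, it contains $C$. ∎

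The following estimate takes the place of the pseudo open mapping theorem.

**THEOREM 2.** *Let $\varphi\in\mathfrak X^*$, and let $z^*$ be a $|\cdot|$-continuous linear functional on $\mathfrak Z$ such that*

$$z^*\le0\ \text{ on }Z,\qquad z^*(h(\hat x))=0,\qquad \varphi+z^*\circ H\ge0\ \text{ on }C.$$

*Then $z^*\in\mathfrak Z^*$ and $\|z^*\|\le\beta\|\varphi\|$.*

**PROOF.** The first two conditions give $z^*\le0$ on $[Z|h(\hat x)]$, and hence on its $|\cdot|$-closure. For $z\in K$, written as in (2), it follows that

$$-z^*(z)=z^*(v)-z^*(Hx)\le\varphi(x)\le\beta\|\varphi\|\,\|z\|.$$

Both ends are $|\cdot|$-continuous functions of $z$, the right one by (ii) of the Assumption. As $\overline K=\mathfrak Z$, the inequality between them holds for every $z\in\mathfrak Z$. Applying it to $z$ and $-z$ gives the result. ∎

## 3. Proof of Theorem 1

Let $\hat x$ now be optimal as well. Give $\mathbb R\times\mathfrak Y\times\mathfrak Z$ the norm $|\xi|+\|y\|+|z|$, so that the *additional* norm is used on the last factor. Put

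$$W=(-\infty,0]\times Y\times Z,\qquad \Phi(x)=\bigl(f(x)-f(\hat x),\,g(x),\,h(x)\bigr),$$

$$p=\Phi(\hat x),\qquad L=(F,G,H).$$

Then $W$ is a convex cone containing $p$, and $\operatorname{int}W=(-\infty,0)\times\operatorname{int}Y\times Z^0$ is non-empty. By optimality, $\Phi(X)$ does not meet $\operatorname{int}W$.

**LEMMA 3.** *The set $p+L(C)$ does not meet $\operatorname{int}W$.*

**PROOF.** Suppose that $x\in C$ and $p+Lx\in\operatorname{int}W$. By Lemma 2 we may choose $\lambda_n,u_n$ as in (1). Put $x_n=\hat x+\lambda_nu_n\in X$. By (i) of the Definition,

$$w_n=p+\frac{\Phi(x_n)-p}{\lambda_n}\longrightarrow p+Lx.$$

For large $n$ we therefore have $w_n\in\operatorname{int}W$ and $\lambda_n<1$. Since $W$ is convex and $p\in W$, this gives

$$\Phi(x_n)=(1-\lambda_n)p+\lambda_nw_n\in\operatorname{int}W,$$

contrary to optimality. ∎

**PROOF OF THEOREM 1.** By Lemmas 1–3 there is a non-zero functional $\ell(\xi,y,z)=\eta\xi+y^*(y)+z^*(z)$, with $y^*\in\mathfrak Y^*$ and $z^*$ linear and $|\cdot|$-continuous, such that

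$$\ell(w)\le\ell(p)+\ell(Lx)\quad\text{for all }w\in W,\ x\in C. \tag{7}$$

Taking $w=p$ gives (5).

Next take $x=\theta$ in (7). The choices $w=2p$ and $w=p/2$ give $\ell(p)=0$, and so $\ell\le0$ on $W$. Any two coordinates of a point of $W$ can be scaled towards the origin without leaving $W$. Hence $\eta\ge0$, $y^*\le0$ on $Y$, and $z^*\le0$ on $Z$. In the equation $0=\ell(p)=y^*(g(\hat x))+z^*(h(\hat x))$ both terms are thus non-positive, and (4) follows.

Theorem 2 now applies with $\varphi=\eta F+y^*\circ G\in\mathfrak X^*$, and gives $z^*\in Z^*$ together with (6). If $\eta$ and $y^*$ both vanished, then $z^*$ would vanish by (6), contradicting $\ell\ne0$. This proves (3). ∎

## 4. An example and concluding remarks

Let $\mathfrak X=\mathfrak Z$ be the space of continuous real functions on $[0,1]$, with the $L^2$-norm as $\|\cdot\|$ and the supremum norm as $|\cdot|$. Let $Z$ be the cone of non-positive functions, $\mathfrak Y=\mathbb R$, $Y=(-\infty,0]$ and $X=Q=\mathfrak X$. For a probability measure $\nu$ on $[0,1]$, consider (P) with

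$$f(x)=-\int x\,d\nu,\qquad g(x)=-1,\qquad h(x)=x.$$

The point $\hat x=\theta$ is optimal, $F=f$, $G=0$, and $H$ is the identity. Condition (2) holds with $K=\mathfrak Z$, $x=z$, $v=\theta$ and $\beta=1$. For any multipliers, (4) forces $y^*=0$. Then (3) gives $\eta>0$, and (5) gives $z^*=-\eta F$.

If $\nu$ is Lebesgue measure, all hypotheses of Theorem 1 hold, and both sides of (6) equal $\eta$. The factor $\beta$ therefore cannot be reduced in general.

If $\nu$ is the unit mass at $0$, then $F$ is continuous for $|\cdot|$ but not for $\|\cdot\|$. All other hypotheses hold, yet $z^*\notin\mathfrak Z^*$. So the continuity in (i) of the Definition must refer to the original norm, which is also how it is used in [5, proof of Lemma 3].

We close with two remarks on the proof. First, the inequality $\|\cdot\|\le\alpha|\cdot|$ was used only on $\mathfrak Z$, so Theorem 1 remains true without it on $\mathfrak X$. Secondly, Theorem 2 does not depend on how the multipliers were found. At a non-singular point, under the Assumption, *every* $|\cdot|$-continuous linear functional $z^*$ that is non-positive on $Z$ and satisfies (4) and (5), with some $\eta\ge0$ and $y^*\in Y^*$, belongs to $\mathfrak Z^*$ and obeys (6).
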